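# The Rank of the Output Layer Limits In-Context Learning of Posterior Predictive Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) report a posterior predictive distribution (PPD) through a softmax over bins. Kang, Lee and Cheng (2026) showed that for Gaussian process (GP) regression an output layer of rank two suffices, with a solver error that falls exponentially in the attention depth. We determine how far this guarantee extends once the PPD is not exactly Gaussian. Under the hierarchical GP prior that they propose as an extension, the smallest expected total variation error at rank $r$ is $\exp(-\Theta(\sqrt r))$. Over mixtures of $H$ Gaussians, the worst-case error is $\exp(-\Theta(\sqrt{r/H}))$. For GP regression with Student-$t_\nu$ noise, long contexts and signal amplitude at least $r$, the error is $\Theta(r^{-(\nu+1)})$. The lower bounds hold for every network in front of the output layer and every choice of bins. The last rate is attained by sinusoids with random periods. For $\nu\ge1$, polynomial logits miss it by a factor of $r$, up to logarithms.

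## 1 Introduction

A prior-data fitted network is a transformer pretrained to map a dataset and a query to the PPD of the response (Müller et al., 2022; Hollmann et al., 2025). Kang et al. (2026) explain how it can do so for GP regression. In their construction, attention computes the predictive mean and variance, and an MLP converts them to natural parameters. The last linear layer multiplies these by the sufficient statistic $(y,y^2)$ of each bin, so it has rank two.

Their Theorem 4.1 bounds the total variation (TV) error by a term exponentially small in the depth $L$, plus MLP, binning and truncation errors. All of these can be made small at rank two. They identify attention as the main bottleneck, and suggest extensions to hierarchical priors and non-Gaussian likelihoods. Related theory also concentrates on attention depth (Yan et al., 2026; Young, 2026).

We show that both extensions meet an obstacle that depth cannot remove. Whatever the attention layers compute, all outputs of a rank-$r$ layer lie in one $r$-dimensional exponential family. We find the error of the best such family.

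In language modeling this rank constraint is called the *softmax bottleneck* (Yang et al., 2018). The closest lower bound is that of Ganea et al. (2019), who apply the Eckart–Young theorem to the matrix of log-probabilities. It does not give a TV bound, because logits may be arbitrarily wrong on sets of small probability. Indeed, very low rank suffices to match the largest probability (Godey and Artzi, 2026). Rauh (2013) studies the dimension needed to approximate *every* distribution on a finite set, which does not address the targets generated by a given prior. Barron and Sheu (1991) give upper bounds for particular exponential families on a compact interval. We know of no earlier matching bounds for the families below.

**Contributions.**

1. We show that rank $\Theta(H\log^2(1/\epsilon))$ is necessary and sufficient to approximate all mixtures of $H$ Gaussians to a small error $\epsilon$, although they have only $3H-1$ parameters (Theorem 3.1).
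2. We prove the same dependence on $\epsilon$ *on average* under the hierarchical GP prior of Kang et al. (Theorem 3.2). Retaining an error $e^{-cL}$ there requires rank of order $L^2$.
3. For densities with tails $|y|^{-\alpha}$, we show that the optimal error is of order $r^{-\alpha}$, with no logarithmic gap (Theorem 4.1). This gives the long-context error floor of robust GP regression (Theorem 4.2). Extending $(y,y^2)$ by higher powers does not reach this rate when $\alpha\ge2$ (Theorem 4.4).

## 2 Background and Problem Setup

**PPDs.** Let $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$, let $x$ be a query, and put $Z=(x,\mathcal D_n)$. The PPD is $p_n(\cdot\mid Z)$. As in Kang et al., all covariates are i.i.d. $\mathcal N(0,I_d/d)$, and
$$y_i=\phi(x_i)+\epsilon_i,\qquad \kappa_\ell(x,x')=\exp\big(-\|x-x'\|^2/(2\ell^2)\big),$$
where $\phi$ has a GP prior built from the RBF kernel $\kappa_\ell$.

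**Output heads.** A *head of rank $r$* consists of a Borel set $S\subseteq\mathbb R$ and Borel functions $T_0:S\to\mathbb R$ and $T:S\to\mathbb R^r$. Its *outputs* are the densities
$$q_\eta(y)\propto \mathbf 1_S(y)\exp\big(T_0(y)+\langle\eta,T(y)\rangle\big)$$
for those $\eta\in\mathbb R^r$ at which the right side can be normalized.

A PFN with logits $W_2v(Z)+h_2$ has a head of rank $\operatorname{rank}(W_2)$, which is at most the width of its last hidden layer. Here $S$ is the truncation interval, and $T_0$ and $T$ are constant on each bin.

**Approximation error.** We study
$$\mathcal E_n(r):=\inf\ \mathrm E\,\mathrm{TV}\big(p_n(\cdot\mid Z),\,q_{\eta(Z)}\big).$$
The expectation is under the prior. The infimum runs over all heads of rank $r$ and all measurable maps $Z\mapsto\eta(Z)$. A lower bound on $\mathcal E_n(r)$ therefore holds for any depth, attention mechanism, precision and training procedure. For a fixed head, a nearly optimal measurable $\eta(Z)$ can be selected from a countable dense set of outputs.

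The heads we construct have $T_0=0$ and locally bounded, piecewise continuous $T$. Evaluate $T$ at bin midpoints, refine the bins, and then widen the truncation interval. Each binned output converges in TV to $q_\eta$, so our upper bounds on $\mathcal E_n(r)$ also hold for binned heads. For a GP with known hyperparameters and Gaussian noise, $\mathcal E_n(2)=0$.

**Conventions.** We prove all lower bounds for $\mathrm{Hel}^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2$. Since $\mathrm{Hel}^2\le\mathrm{TV}$ and $2\,\mathrm{Hel}^2\le\mathrm{KL}$, they also bound the excess negative log-likelihood over the PPD. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Hierarchical Priors Need Growing Rank

With a finite prior over hyperparameters, the PPD is a Gaussian mixture. Fix $0<\tau_-\le\tau_+$. Let $\mathcal M_H$ be the set of mixtures of at most $H$ Gaussians with variances in $[\tau_-,\tau_+]$ and arbitrary means and weights.

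**Mixtures have kinks.** Where the dominant component changes, the log-density bends like $\log(1+e^\theta)$. For two unit-variance components at distance $\sqrt\lambda$, this kink has width about $\lambda^{-1/2}$. Changing the weights moves it across an interval of length about $\sqrt\lambda$, on which the density is at least $e^{-\lambda}$. We show that about $\lambda$ kinks per width remain linearly independent under perturbations of size $e^{-O(\lambda)}$. This forces about $\lambda^2$ dimensions for each pair of neighboring components.

**Theorem 3.1 (Gaussian mixtures).** *There are $c,C>0$, depending only on $\tau_+/\tau_-$, such that for $H\ge2$ and $r\ge CH\log^2H$,*
$$e^{-C\sqrt{r/H}}\ \le\ \inf_{\text{heads of rank }r}\ \sup_{p\in\mathcal M_H}\ \inf_\eta\ \mathrm{TV}(p,q_\eta)\ \le\ e^{-c\sqrt{r/H}}.$$

The upper bound needs no restriction on the means. It interpolates local polynomials across the cells that carry mass and suppresses all other cells with a squared polynomial, the classical device behind neighborly polytopes (Gale, 1963). The lower bound uses a Blaschke product estimate of the kind found in rational approximation (Newman, 1964; Gonchar, 1967).

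**From the worst case to the prior.** A particular prior might put too little mass on the hard mixtures. The next theorem shows that the hierarchical GP does not.

**Theorem 3.2 (Hierarchical GP).** *Let $(\ell,\sigma)$ have a prior with full support on a finite product grid in $(0,\infty)^2$ containing at least two lengthscales. Given $(\ell,\sigma)$, let $\phi\sim\mathrm{GP}(0,\kappa_\ell)$ and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For every $n\ge2$ and all large $r$,*
$$e^{-C\sqrt r}\le\mathcal E_n(r)\le e^{-c\sqrt r}.$$
*The constant $c$ depends only on the grid, while $C$ depends on the prior, $n$ and $d$.*

This covers the grid $\{0.4,0.8,1.2\}\times\{0.1,0.2,0.3\}$ in Appendix E of Kang et al. Their Remark 3.2 proposes computing the componentwise moments and the mixture weights. The lower bound persists even when all of these are computed exactly.

## 4 Heavy Tails Give a Power Law

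Fix $\alpha>1$ and $B>0$, and put $m=\lfloor\alpha\rfloor+1$. Let $\mathcal P(\alpha,B)$ be the set of densities $p=e^g$ with $g\in C^m(\mathbb R)$ and
$$|g(t)+\alpha\log(1+|t|)|\le B,\qquad |g^{(k)}(t)|\le B(1+|t|)^{-k}\quad(1\le k\le m).$$
The Student-$t_\nu$ density belongs to $\mathcal P(\nu+1,B)$ for some $B$.

**Theorem 4.1 (Location families).** *Let $r\ge2$. With constants depending only on $\alpha$ and $B$:*

*(a) There is one head of rank $r$, whose statistics are $y$, $y^2$ and sinusoids, such that for all $p\in\mathcal P(\alpha,B)$ and all $\mu\in\mathbb R$,*
$$\inf_\eta\mathrm{TV}\big(p(\cdot-\mu),q_\eta\big)\le Cr^{-\alpha}.$$

*(b) For every $p\in\mathcal P(\alpha,B)$, every $R\ge r$ and every head of rank $r$,*
$$\mathrm E_{\mu\sim\mathcal N(0,R^2)}\inf_\eta\mathrm{Hel}^2\big(p(\cdot-\mu),q_\eta\big)\ge cr^{-\alpha}.$$

Thus the translates of a single density are as hard as the whole nonparametric class.

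**Random periods preserve the tails.** Fitting a window of length $r$ around $\mu$ and discarding the rest would cost the tail *mass* $r^{1-\alpha}$. The optimal error is the much smaller tail *density* $r^{-\alpha}$.

To attain it, we split $\log p$ into dyadic scales and make each piece periodic, so that a few sinusoids represent it at every location. This creates false copies of each piece far in the tails. Independent random periods keep those copies from aligning into a second mode. Representing a location by its phases under several periods is familiar from grid-cell codes (Fiete et al., 2008).

**Long contexts.** As $n$ grows, the PPD approaches the noise density centered at $\phi(x)$. Theorem 4.1 then gives an error floor.

**Theorem 4.2 (Robust GP regression).** *Let $\phi\sim\mathrm{GP}(0,R^2\kappa_\ell)$, and let the noise be i.i.d. with density $p\in\mathcal P(\alpha,B)$. For $2\le r\le R$,*
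$$cr^{-\alpha}\le\lim_{n\to\infty}\mathcal E_n(r)\le Cr^{-\alpha},$$
*where $c,C$ depend only on $\alpha$ and $B$. The upper bound also holds for $r>R$.*

In particular, an error $e^{-cL}$ uniform in $n$ and $R$ requires rank exponential in $L$.

**Remark 4.3 (Bins fitted to the context).** Implementations often standardize the responses. The lower bound survives, as a limit inferior, if the head may depend arbitrarily on $\mathcal D_n$ but not on $x$. It then holds for $r\le cR$, with constants that also depend on $\ell$ and $d$. See Section B.4.

**Higher moments are suboptimal.** The natural extension of $(y,y^2)$ is $(y,y^2,\dots,y^r)$. It does essentially no better than discarding the tails.

**Theorem 4.4 (Polynomial logits).** *Let $\alpha\ge2$, $p\in\mathcal P(\alpha,B)$ and $r\ge2$. If $q=\mathbf 1_Se^P$ is a density and $P$ is a polynomial of degree at most $r$, then*
$$\mathrm{Hel}^2(p,q)\ge c\,(r\log^2r)^{1-\alpha},$$
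*where $c$ depends only on $\alpha$ and $B$.*

## 5 Discussion

The rank-two readout of Kang et al. depends on exact Gaussianity. An unknown lengthscale raises the required rank to order $\log^2(1/\epsilon)$. Student-$t_\nu$ noise at high signal amplitude raises it to order $\epsilon^{-1/(\nu+1)}$. Neither depth nor finer bins can substitute for this rank.

These are rates, and we have not optimized constants or measured the effect in trained PFNs. The constant in the lower bound of Theorem 3.2 depends on $n$. The upper bounds restrict neither the network computing $\eta$ nor the size of the logits; their role is to show that the lower bounds are sharp. Mixture and quantile heads lie outside our model. Whether pretraining finds statistics with several periods remains open.

## A Auxiliary Lemmas

An affine change of the response preserves TV, Hellinger distance and the rank of a head. Also, if $p$ is a density and $f\ge0$ has finite positive integral, then
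$$\mathrm{TV}\big(p,\ f/{\textstyle\int}f\big)\le\|f-p\|_1,\tag{1}$$
because normalizing moves $f$ by $|1-\int f|\le\|f-p\|_1$ in $L^1$.

### A.1 From Hellinger Distance to Low Rank

**Lemma A.1 (Sampling on a grid).** *Let $p_1,\dots,p_N$ be densities that are at least $p_{\min}>0$ on a bounded interval $I$. Let $q_1,\dots,q_N$ be outputs of one head of rank $r$. Suppose that $\delta>0$, $0<\zeta\le1$ and*
$$\frac1N\sum_i\mathrm{Hel}^2(p_i,q_i)<\frac{p_{\min}\,\delta\,\zeta^2}{26}.$$
*Then for some grid $\Gamma=(u+\delta\mathbb Z)\cap I$ with $0\le u<\delta$, at least $N/2$ of the vectors $\log p_i|_\Gamma$ are at Euclidean distance less than $\zeta$ from one subspace of dimension at most $r+2$.*

*Proof.* Put $v_i=\log(q_i/p_i)\in[-\infty,\infty)$. For all $v$ we have $|e^{v/2}-1|\ge(1-e^{-1/2})\min(|v|,1)$, and $(1-e^{-1/2})^2/2>1/13$. Hence
$$\int p_i\min(v_i^2,1)\le13\,\mathrm{Hel}^2(p_i,q_i).\tag{2}$$
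Averaging over $u\in[0,\delta)$ gives a grid with
$$\frac1N\sum_i\sum_{y\in\Gamma}\min(v_i(y)^2,1)<\zeta^2/2.$$
For at least $N/2$ indices the inner sum is below $\zeta^2\le1$. For these indices $\|v_i|_\Gamma\|_2<\zeta$, and in particular $\Gamma\subseteq S$. Each $\log q_i|_\Gamma$ lies in the span of $1$, $T_0$ and the $r$ coordinates of $T$. ∎

### A.2 Independence of Kinks

Let $I$ be a compact interval, let $\Omega=\{u\in\mathbb C:\operatorname{Re}u\in I,\ |\operatorname{Im}u|\le2\}$, and let $\beta\ge1$. Let $\xi_1<\dots<\xi_N$ be points of $I$ that are at least $1/\beta$ apart and at least $3$ from its endpoints. Let $\theta_i$ be real polynomials of degree at most two with
$$|\theta_i'-\pi|\le0.1\ \text{ on }\Omega,\qquad|\theta_i(\xi_i)|+|\theta_i''|\le\frac1{2\beta}.\tag{3}$$
Put $g_i=\log(1+e^{\theta_i})$ and $\gamma=(Ne^\beta)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

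**Lemma A.2 (Kinks force rank).** *Let $p_1,\dots,p_N$ be densities that are at least $p_{\min}>0$ on $I$. Suppose each $\log p_i-g_i$ is within $\gamma^2$, uniformly on $I$, of a fixed function space of dimension $r_0$. If $N>2(r+r_0+2)$, then any outputs $q_i$ of one head of rank $r$ satisfy*
$$\frac1N\sum_i\mathrm{Hel}^2(p_i,q_i)\ge p_{\min}\gamma^5/26.$$

*Proof.* **Step 1 (Poles).** For real $t,s$,
$$\theta_i(t+\mathrm is)=\theta_i(t)-\theta_i''s^2/2+\mathrm is\,\theta_i'(t).$$
So $|\operatorname{Im}\theta_i|<3\pi$ on $\Omega$, and $1+e^{\theta_i}$ vanishes there exactly when $\theta_i=\pm\mathrm i\pi$. This means
$$s=\pm\pi/\theta_i'(t),\qquad\theta_i(t)=\theta_i''\pi^2/(2\theta_i'(t)^2).$$
The last right side has modulus at most $|\theta_i''|$. Since $\theta_i'\ge3$ on $I$, (3) and the intermediate value theorem give a solution with $|t-\xi_i|\le1/(4\beta)$. Moreover, $\theta_i$ is injective on $\Omega$, because $\operatorname{Re}\theta_i'>0$ on this convex set.

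Thus $g_i'=\theta_i'/(1+e^{-\theta_i})$ has exactly two poles $u_i,\bar u_i$ in $\Omega$. Both are simple with residue one, and
$$0.9\le\operatorname{Im}u_i\le1.1,\qquad|\operatorname{Re}u_i-\operatorname{Re}u_j|\ge|i-j|/(2\beta).$$

On the horizontal sides of $\Omega$, $|\operatorname{Im}\theta_i|$ is within $0.2$ of $2\pi$, so $\operatorname{Re}e^{-\theta_i}>0$. On the vertical sides, $|\operatorname{Re}\theta_i|\ge8$. Hence $|g_i'|\le4$ on $\partial\Omega$. On $I$ we have $|g_i'|\le4$ and $|g_i''|\le|\theta_i''|+\theta_i'^2/4\le4$.

**Step 2 (No combination is flat).** Let $F=\sum_ja_jg_j$ with real coefficients and $\|a\|_1=1$. Pick $i$ with $|a_i|\ge1/N$. On the strip $|\operatorname{Im}u|\le4$, the function $b(u)=\tanh(\pi u/16)$ is holomorphic and satisfies
$$\tanh(\pi|\operatorname{Re}u|/16)\le|b(u)|\le1.$$
Therefore
$$\Psi(u):=F'(u)\prod_jb(u-u_j)\,b(u-\bar u_j)$$
is holomorphic on $\Omega$, and $|\Psi|\le4$ by the maximum principle. Using $\int_0^\infty\log\tanh t\,dt=-\pi^2/8$, we get
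$$|\Psi(u_i)|\ge\frac1N\cdot\frac\pi{16}\tan\frac{0.9\pi}8\cdot\prod_{k\ge1}\tanh^4\frac{\pi k}{32\beta}\ge\frac{e^{-16\pi\beta}}{16N}.$$

Let $M\le4$ be the maximum of $|F'|$ on $[\operatorname{Re}u_i-1,\operatorname{Re}u_i+1]$. Consider the square of height two above this segment. Seen from $u_i$, its base has harmonic measure at least an absolute constant $\omega>0$. Since $\log|\Psi|$ is subharmonic and $|\Psi|\le M$ on the base,
$$|\Psi(u_i)|\le4(M/4)^\omega.$$
Hence $M\ge8\gamma$ if $C_0$ is large enough.

As $|F''|\le4$, we have $|F'|\ge4\gamma$ on a closed subinterval of $I$ of length $2\gamma$. It contains two consecutive points of any grid $\Gamma$ of spacing $\gamma$. By homogeneity,
$$\max_\Gamma\Big|\sum_ja_jg_j\Big|\ge2\gamma^2\|a\|_1\qquad\text{for all }a\in\mathbb R^N.\tag{4}$$

**Step 3 (Rank).** If the conclusion fails, apply Lemma A.1 with $\delta=\gamma$ and $\zeta=\gamma^2$. At least $N/2$ of the vectors $g_i|_\Gamma$ are then at uniform distance less than $2\gamma^2$ from a space of dimension at most $r+r_0+2<N/2$. Their approximants satisfy a nontrivial linear relation, whose coefficients violate (4). ∎

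## B Proof of Main Theorems

### B.1 Proof of Theorem 3.1

Rescale so that $\tau_-=1$. In both parts, $\lambda$ is a constant multiple of $\sqrt{r/H}$. By the hypothesis on $r$, we may assume that $\lambda/\log H$ exceeds any required constant.

**Upper bound.** Write $p=\sum_hw_h\mathcal N(\cdot\,;\mu_h,\tau_h)$ and $A=\{p\ge e^{-\lambda}\}$. Every point of $A$ is within $\sqrt{2\tau_+\lambda}$ of some $\mu_h$, and
$$\int_{A^c}p\le e^{-\lambda/2}\int\sqrt p\le C\sqrt H\,e^{-\lambda/2}<1.$$

Let $\delta=c_1/\sqrt\lambda$ for a small $c_1$. For $y\in A$ and complex $|z|\le2\delta$, put $d_h=y-\mu_h$. Then
$$\frac{p(y+z)}{p(y)}-1=\sum_h\omega_h\Big(e^{-zd_h/\tau_h-z^2/(2\tau_h)}-1\Big),$$
where $\sum_h\omega_h=1$ and $0\le\omega_h\le w_he^{\lambda-d_h^2/(2\tau_+)}$.

If $|d_h|\le4\sqrt{\tau_+\lambda}$, the bracket has modulus at most $1/4$ by the choice of $c_1$. Otherwise the whole term has modulus at most $2w_h\exp(\lambda+|d_h|+1-d_h^2/(2\tau_+))\le w_h/4$. So the sum has modulus at most $1/2$, and $\log(p(y+z)/p(y))$ is holomorphic and bounded by one on the disc. By Cauchy's estimates, its Taylor polynomial of degree $D=\lceil\lambda\rceil$ has error at most $2^{-D}$ for $|z|\le\delta$.

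Write $y=\delta(j+s)$ with $j\in\mathbb Z$ and $0\le s<1$. Call cell $j$ *active* if it meets $A$. There are $k'$ active cells, where $1\le k'\le k:=\lceil CH\lambda\rceil$. Take the statistics
$$j^as^b,\qquad0\le a\le2k,\quad0\le b\le D.$$
They do not depend on $p$, and there are at most $CH\lambda^2$ of them.

Lagrange interpolation in $j$ gives a polynomial $P(j,s)$, of degree less than $k'$ in $j$ and at most $D$ in $s$, that is within $2^{-D}$ of $\log p$ on all active cells. Put
$$f_K(y)=\exp\Big(P(j,s)-K\prod_{j'\text{ active}}(j-j')^2\Big).$$
This function is integrable for $K\ge1$, and its normalization is an output of the head. Its mass off the active cells tends to zero as $K\to\infty$, by dominated convergence. By (1), the error is at most $C2^{-D}+C\sqrt He^{-\lambda/2}\le e^{-\lambda/4}$. Take $\lambda=c\sqrt{r/H}$.

**Lower bound.** For integers $0\le k\le H-2$ and real $|s|\le\lambda/4$, consider the mixture
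$$p_{k,s}(y)\propto\sum_{h=0}^{H-1}e^{-s\mathbf 1\{h>k\}}e^{-(y-h\sqrt\lambda)^2/2}=e^{-y^2/2}\sum_{h=0}^{H-1}e^{b_0+\dots+b_{h-1}}.$$
Here $b_h=\pi u-(h+\frac12)\lambda-s\mathbf 1\{h=k\}$ and $u=\sqrt\lambda\,y/\pi$.

Divide the last sum by $\prod_{h=0}^{H-2}(1+e^{b_h})$. The ratio is the probability that independent bits with log-odds $b_h$ contain no zero immediately followed by a one. Each such pair has probability at most $e^{b_{h+1}-b_h}\le e^{-3\lambda/4}$. So the ratio lies in $[1-He^{-3\lambda/4},1]$.

It follows that the log-density of $u$, minus $\log(1+e^{b_k})$, is within $e^{-\lambda/2}$ of the span of the $H+1$ functions
$$1,\qquad u^2,\qquad\log\big(1+e^{\pi u-(h+1/2)\lambda}\big)\quad(0\le h\le H-2).$$
Every mixture weight is at least $e^{-\lambda/4}/H$, so the density of $u$ is at least $e^{-\lambda}$ on $I=[0,(H-1)\lambda/\pi]$.

Set $\beta=\lambda/(16C_0)$. Use every $k$ and every $s\in(\pi/\beta)\mathbb Z$ with $|s|\le\lambda/4$, taking $\theta=b_k$ and letting $\xi$ be its root. This gives $N\asymp H\lambda^2$ kinks satisfying (3) and the spacing conditions. Also $\gamma^2=N^{-2C_0}e^{-\lambda/8}\ge e^{-\lambda/2}$.

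Choose $\lambda=C\sqrt{r/H}$ so that $N>2(r+H+3)$. By Lemma A.2, some $p_{k,s}$ has squared Hellinger distance at least $e^{-\lambda}\gamma^5/26\ge e^{-3\lambda}$ from every output. ∎

### B.2 Proof of Theorem 3.2

Index the grid by $h=1,\dots,H$. The PPD is a mixture of $H$ Gaussians with variances in $[\min_h\sigma_h^2,\ 1+\max_h\sigma_h^2]$, so Theorem 3.1 gives the upper bound.

For the lower bound, condition on the design $(x_1,\dots,x_n,x)$. Let $Y=(y_1,\dots,y_n)$ and $v=(Y,y)$. Let $K_h$ be the covariance of $v$ under component $h$, and put $Q_h(v)=\frac12v^\top K_h^{-1}v$. The density of $v$ is $\sum_hw_he^{-Q_h(v)}$ for some $w_h>0$.

**Step 1 (Generic designs).** We claim that almost surely:

- (i) $K_h-K_{h'}$ is nonsingular for $h\ne h'$;
- (ii) no three of the matrices $K_h^{-1}$ are collinear;
- (iii) no $h$ satisfies $K_h\succeq K_{h'}$ for all $h'$.

Each instance of (i) or (ii) says that a real-analytic function of the design is nonzero. It suffices to verify it in one limit, in which clusters of points move infinitely far apart.

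For (i) with $\sigma_h\ne\sigma_{h'}$, isolate all points. The difference tends to a nonzero multiple of the identity. If $\sigma_h=\sigma_{h'}$, use pairs and at most one triple of distinct points. Each block has zero diagonal and nonzero off-diagonal entries. Its determinant has the form $-a^2$ or $2abc$, and is nonzero.

For (ii), keep one pair at distance $t$ and isolate the remaining $n-1\ge1$ points. Put $s_h=1+\sigma_h^2$ and $\rho_h=e^{-t^2/(2\ell_h^2)}$, and choose $t$ so that the ratios $\rho_h/s_h$ are distinct. The limits of the $K_h^{-1}$ are simultaneously diagonalizable, with eigenvalues
$$(a,b,c)=\big((s_h+\rho_h)^{-1},\ (s_h-\rho_h)^{-1},\ s_h^{-1}\big).$$
These points lie on the nondegenerate cone $2ab=c(a+b)$, and no two are proportional. A line through three of them would lie in the cone and hence pass through the origin, which is impossible.

For (iii), a dominating $K_h$ would dominate the component with the same noise level and another lengthscale. Their difference has zero diagonal and is nonzero by (i), so it is not positive semidefinite.

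**Step 2 (Two components cross).** By (i), $Q_h-Q_{h'}$ has rank $n+1\ge3$ and is therefore irreducible. By (ii), it does not divide $Q_h-Q_{h''}$ for a third index $h''$. Nor does it divide $y\,\partial_y(Q_h-Q_{h'})$, a product of nonzero linear forms.

Remove from $\mathbb R^{n+1}$ the common zeros of each of these coprime pairs. The removed algebraic set has codimension at least two, so its complement is connected and dense. If $\arg\min_hQ_h$ were unique throughout the complement, it would be constant, contradicting (iii).

After relabeling, there is thus a point $v^*=(Y^*,y^*)$ at which, with $\Delta:=Q_1-Q_2$,
$$Q_1=Q_2<Q_h\quad(h\ge3),\qquad y^*\ne0,\qquad\partial_y\Delta\ne0.$$
Rescale $v^*$ so that $\partial_y\Delta(v^*)=\pi$. Euler's identity gives $\langle Y^*,\nabla_Y\Delta(v^*)\rangle=-\pi y^*\ne0$.

Choose $\delta,c_1>0$ such that, for real $\|U-Y^*\|\le2\delta$ and $|z-y^*|\le2\delta$,

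- $|\partial_y\Delta(U,z)-\pi|\le0.1$, also for complex $z$;
- $(Q_h-Q_1)(U,z)\ge c_1$ for real $z$ and $h\ge3$.

By the implicit function theorem, there is $0<\delta_1\le\delta$ such that $\Delta(U,z)=a$ has a solution with $\|U-Y^*\|\le\delta$ for all real $z,a$ with $|z-y^*|\le\delta_1$ and $|a|\le\delta_1$.

**Step 3 (Contexts with prescribed kinks).** For large $\lambda$, write
$$Y=\sqrt\lambda\,U,\qquad y=\sqrt\lambda\,(y^*+u/\lambda),\qquad I=[-\delta_1\lambda,\delta_1\lambda],$$
and define
$$\theta_U(u)=\log(w_2/w_1)+\lambda\Delta(U,y^*+u/\lambda).$$
For $\|U-Y^*\|\le2\delta$, the conditional density $p_U$ of $u$ satisfies, uniformly on $I$,
$$\log p_U=\log(1+e^{\theta_U})+(\text{a quadratic in }u)+O(e^{-c_1\lambda}).$$
Also $p_U\ge e^{-C\lambda}$ on $I$, since the marginal density of $Y$ is bounded. Finally, $|\theta_U'-\pi|\le0.1$ on $\Omega$.

Put $\beta=c_2\lambda$, and place $N\asymp\lambda^2$ points $\xi_i$ at spacing $1/\beta$ in the middle half of $I$. Step 2 gives $U_i$ with $\|U_i-Y^*\|\le\delta$ and $\theta_{U_i}(\xi_i)=0$. Let $B_i$ be the ball of radius $\lambda^{-2}$ about $U_i$. For $U\in B_i$,
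$$|\theta_U(\xi_i)|+|\theta_U''|\le C/\lambda,$$
with $C$ independent of $c_2$. For small $c_2$ and large $\lambda$, condition (3) therefore holds and $\gamma^2\ge e^{-c_1\lambda/2}$.

Take $\lambda=C\sqrt r$ large enough that $N>2(r+5)$. Lemma A.2 applies with $r_0=3$ to every choice of one context from each $B_i$. Averaging over these choices gives
$$\frac1N\sum_i\mathrm E\big[\mathrm{Hel}^2(p_n,q_{\eta(Z)})\mid U\in B_i\big]\ge e^{-C\lambda}.$$
Each event $\{U\in B_i\}$ has probability at least $e^{-C\lambda}$. So the expected error given the design is at least $e^{-C'\sqrt r}$ for all $r\ge1$. Here $C'$ depends on the design but not on the head or on $\eta(\cdot)$.

Since $C'$ is finite almost surely, it is below some fixed constant on a set of designs of positive outer probability. Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 4.1

**Part (a).** We may assume that $r$ is large. Let $g=\log p$.

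**Step 1 (Dyadic decomposition).** Let $\varphi$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $\int\varphi=1$, and all higher moments of $\varphi$ vanish. For $j\in\mathbb Z$, put $\varphi_j(t)=2^{-j}\varphi(2^{-j}t)$ and $g_j=g*\varphi_j$. With $\rho=1+|t|$, we claim that
$$|g_j(t)-g(t)|\le C(2^j/\rho)^m,\tag{5}$$
$$|g_j(t)+\alpha\log2^j|+2^j|g_j'(t)|\le C\qquad\text{if }2^j\ge\rho.\tag{6}$$

For (5), subtract from $s\mapsto g(t-s)$ its Taylor polynomial of degree $m-1$ at zero. That polynomial integrates against $\varphi_j$ to $g(t)$. By the definition of $\mathcal P(\alpha,B)$, the remainder has modulus at most
$$C(|s|/\rho)^m+\alpha\,\mathbf 1\{|s|>\rho/2\}\log_+(\rho/|t-s|).$$
The first term contributes $C(2^j/\rho)^m$. So does the second, because $|\varphi_j(s)|\le C\rho^{-1}(2^j/\rho)^m$ for $|s|>\rho/2$ and the logarithm has integral $2\rho$.

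For (6), note that when $2^j\ge\rho$,
$$|g(t-2^jv)+\alpha\log2^j|\le B+\alpha\log(2+|v|)+\alpha\log_+\big(1/|2^{-j}t-v|\big).$$
Integrate this against $|\varphi(v)|$ and $|\varphi'(v)|$, using $\int\varphi=1$ and $\int\varphi'=0$.

Put $D_j=g_j-g_{j+1}$. Its Fourier transform is supported in $[-2^{-j},2^{-j}]$. By (5) and (6),
$$|D_j(t)|\le\Phi_j(t):=C\min\Big\{1,\Big(\frac{2^j}{1+|t|}\Big)^m\Big\},\qquad\int\Phi_j\le C\min(2^j,2^{jm}).$$
The envelope $\Phi_j$ is the same for all $p\in\mathcal P(\alpha,B)$.

**Step 2 (Periodization).** Let $N=(r-2)/4$ and $J=\lceil C_1\log N\rceil$, where $C_1$ depends only on $\alpha$ and is fixed in Step 4. For $|j|\le J$, put
$$N_j=N/(1+j^2)\ge1,\qquad\bar\Lambda_j=2^jN_j.$$
Given a period $\Lambda_j\in[\bar\Lambda_j,2\bar\Lambda_j]$, define $\tilde D_j(t)=\sum_{k\in\mathbb Z}D_j(t-k\Lambda_j)$.

The $l$th Fourier coefficient of $\tilde D_j$ is $\hat D_j(2\pi l/\Lambda_j)/\Lambda_j$, which vanishes for $|l|>N_j/\pi$. So all translates of $\tilde D_j$ lie in the span of the constant function and at most $N_j$ fixed sines and cosines. The head consists of these sinusoids together with $y$ and $y^2$. Its rank is at most $2+\sum_jN_j\le2+4N=r$.

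**Step 3 (Choice of periods).** The false copies are bounded by
$$|\tilde D_j(t)-D_j(t)|\le A_j(t):=\sum_{k\ne0}\Phi_j(t-k\Lambda_j).$$
Since $\Phi_j$ is unimodal, $A_j\le2\sup\Phi_j+\Lambda_j^{-1}\int\Phi_j\le C$.

Draw the $\Lambda_j$ independently and uniformly from their intervals. The densities of the points $k\Lambda_j$, $k\ne0$, sum to at most $2/\bar\Lambda_j$ and vanish on $(-\bar\Lambda_j,\bar\Lambda_j)$. Hence
$$\mathrm EA_j(t)\le\frac2{\bar\Lambda_j}\int_{|s|\ge\bar\Lambda_j}\Phi_j(t-s)\,ds\le\frac C{N_j}.\tag{7}$$
Let $A=\sum_{|j|\le J}A_j$. The $A_j(t)$ are bounded and independent, and $\sum_j1/N_j\le CJ^3/N\le C$. Therefore
$$\mathrm Ee^{A(t)}\le\prod_j\big(1+C\,\mathrm EA_j(t)\big)\le1+C\sum_j\mathrm EA_j(t).$$

Let $w(t)=(1+|t|)^{-\alpha}$. If $|s|\ge\bar\Lambda_j$, then $|t|$ or $|t-s|$ is at least $\bar\Lambda_j/2$. Integrating (7) against $w$ over these two regions gives
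$$\int w\,\mathrm EA_j\le C\bar\Lambda_j^{-\alpha}\min(2^j,2^{jm})+CN_j^{-m}.$$
The first term equals
$$CN^{-\alpha}(1+j^2)^\alpha\min\big(2^{j(1-\alpha)},2^{j(m-\alpha)}\big).$$
Because $1<\alpha<m$, these terms sum to $O(N^{-\alpha})$. The second terms sum to $O(J^{2m+1}N^{-m})=O(N^{-\alpha})$. We can thus fix periods, independent of $p$ and $\mu$, with
$$\int w\,(e^A-1)\le CN^{-\alpha}.\tag{8}$$

**Step 4 (The output).** Put $W=2^{J/3}$ and
$$f(t)=\exp\Big(g_{J+1}(0)+\sum_{|j|\le J}\tilde D_j(t)-t^2/W^2\Big).$$
For every $\mu$, the normalization of $f(y-\mu)$ is an output of the head.

We have $f(t)\le e^{CJ-t^2/W^2}$, so $f$ has mass at most $e^{CJ-W^2}$ on $|t|>W^2$. For $|t|\le W^2$, use $\sum_jD_j=g_{-J}-g_{J+1}$ with (5) and (6) to get
$$|\log f(t)+t^2/W^2-g(t)|\le A(t)+C/W.$$
Since $p\le e^Bw$, (8) yields
$$\begin{aligned}\|f-p\|_1&\le\int p\,(e^{A+C/W}-1)+\int p(t)\min(1,t^2/W^2)\,dt+e^{CJ-W^2}\\&\le C\big(N^{-\alpha}+W^{-1}+W^{-(\alpha-1)/2}\big).\end{aligned}$$
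Here the middle integral was split at $|t|=\sqrt W$. Choose $C_1$ so that the last two terms are at most $N^{-\alpha}$, and apply (1).

**Part (b).** For an integer $b$, write $\nabla f(t)=2f(t)-f(t+b)-f(t-b)$. Choose $b$ so large that $\nabla g\ge2$ on $[-1,1]$. For $|t|\ge2b$, the bound on $g''$ gives $|\nabla g(t)|\le4Bb^2/t^2$. Choose an integer $D\ge4b$ with
$$\sum_{k\ne0}4Bb^2/(|k|D-1)^2\le1.$$
Both $b$ and $D$ depend only on $\alpha$ and $B$.

Let $N=4(r+2)$, let $p_i=p(\cdot-iD)$ for $1\le i\le N$, and let $I=[0,(N+1)D]$. On $I$ we have $p_i\ge cr^{-\alpha}$. Suppose the head approximates the $p_i$ with average squared Hellinger error below a sufficiently small multiple of $r^{-\alpha}$. Lemma A.1, with $\delta=1$ and $\zeta=1/4$, gives an offset $u\in[0,1)$ and $N'\ge N/2$ good indices.

Consider the matrix
$$M_{ij}=\nabla\log p_i(u+jD)=\nabla g(u+(j-i)D)$$
on the good indices. Its diagonal entries are at least two. Its off-diagonal absolute row and column sums are at most one. So all its singular values are at least one.

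The map $f\mapsto(\nabla f(u+jD))_j$ uses disjoint triples of grid points and has norm $\sqrt6$. Hence $M$ is within squared Frobenius distance $6N'/16$ of a matrix of rank at most $r+2$. The Eckart–Young theorem gives $N'-(r+2)\le3N'/8$, which contradicts $N'\ge2(r+2)$.

Write $\varepsilon(\mu)=\inf_\eta\mathrm{Hel}^2(p(\cdot-\mu),q_\eta)$. The argument applies to every translate of the head, so $N^{-1}\sum_i\varepsilon(\mu_0+iD)\ge cr^{-\alpha}$ for all $\mu_0$. Integrating over $\mu_0\in[a,a+s]$ gives
$$\int_a^{a+s+ND}\varepsilon(\mu)\,d\mu\ge c\,s\,r^{-\alpha}\qquad(a\in\mathbb R,\ s>0).\tag{9}$$
Take $a=0$ and $s=R$. Since $ND\le CR$, the $\mathcal N(0,R^2)$ density is at least $c/R$ on this interval. ∎

### B.4 Proof of Theorem 4.2 and Remark 4.3

The infinite sample determines the law of $(x_i,y_i)$ given $\phi$ almost surely. It thus determines the conditional median $\phi+\operatorname{median}(p)$ almost everywhere, and hence the continuous function $\phi$. By martingale convergence, $\hat\mu_n:=\mathrm E[\phi(x)\mid Z]\to\phi(x)$ in $L^2$.

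Since $p'$ is integrable, $\mathrm{TV}(p(\cdot-a),p(\cdot-b))\le C|a-b|$. Also $p_n(\cdot\mid Z)=\mathrm E[p(\cdot-\phi(x))\mid Z]$. Convexity and the triangle inequality give
$$\delta_n:=\mathrm E\,\mathrm{TV}\big(p_n(\cdot\mid Z),\,p(\cdot-\phi(x))\big)\le C\,\mathrm E|\hat\mu_n-\phi(x)|\to0.$$
Distance to the set of outputs of a head is 1-Lipschitz, so
$$\Big|\mathcal E_n(r)-\inf_{\text{heads}}\mathrm E\inf_\eta\mathrm{TV}\big(p(\cdot-\phi(x)),q_\eta\big)\Big|\le\delta_n.$$
As $\phi(x)\sim\mathcal N(0,R^2)$, Theorem 4.1 gives both bounds. The lower bound also transfers to $\mathrm{Hel}^2$, because root-mean-square Hellinger errors change by at most $\sqrt{\delta_n}$.

For the remark, again replace $p_n$ by $p(\cdot-\phi(x))$ at cost $\delta_n$. Condition on $(\phi,\mathcal D_n)$, which fixes the head and leaves $x$ Gaussian. The function $\phi/R$ is almost surely smooth and has a point with nonzero gradient. So the conditional law of $\phi(x)/R$ dominates $c_0$ times Lebesgue measure on some interval of length $c_0$. A deterministic $c_0>0$, depending only on $\ell$ and $d$, achieves this with probability at least $1/2$. When $ND\le c_0R/2$, apply (9) with $s=c_0R/2$. ∎

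### B.5 Proof of Theorem 4.4

Let $W=Kr\log^2r$ for a large constant $K$. Suppose that $\epsilon:=\mathrm{Hel}^2(p,q)\le c_1W^{1-\alpha}$ for a small constant $c_1$. By (2), the set $E=\{|\log(q/p)|>1\}$ satisfies $\int_Ep\le13\epsilon$.

Let $z_i$ be the zeros of the Chebyshev polynomial of degree $4r$. They satisfy $|z_i|\ge1/(4r)$, and at most $8rs$ of them lie in $[-s,s]$. Draw $w$ uniformly from $[W,2W]$. The densities of the nodes $wz_i$ sum to at most $16r/W$ and are supported in $1\le|t|\le2W$. On this range $t^{-2}\le CW^{\alpha-2}p(t)$.

Let $\mathcal B$ be the set of nodes in $E$. Then
$$\mathrm E\sum_{t\in\mathcal B}t^{-2}\le CrW^{\alpha-3}\epsilon\le Cc_1r/W^2.$$
For small $c_1$, we can fix $w$ with $\sum_{t\in\mathcal B}t^{-2}\le r/(2w^2)$. In particular $|\mathcal B|\le r/2$. Put
$$\Pi(y)=(1-y^2/w^2)^{\lceil r/2\rceil}\prod_{t\in\mathcal B}(1-y^2/t^2),\qquad F=P\,\Pi.$$
On $[-w,w]$ we have $|\Pi(y)|\le\exp\big(-ry^2/(2w^2)+y^2\sum_{\mathcal B}t^{-2}\big)\le1$.

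The polynomial $F$ has degree at most $3r+1<4r$. It vanishes on $\mathcal B$ and has modulus at most $C\log W$ at the other nodes. Chebyshev interpolation has Lebesgue constant $O(\log r)$, so $|F|\le C\log W\log r$ on $[-w,w]$. Bernstein's inequality then gives
$$|F'|\le\frac{Cr\log W\log r}W\le\frac{C\log K}K\qquad\text{on }[-w/2,w/2].\tag{10}$$

Choose a constant $b$ such that $g(y_0)-g(y_1)\ge3$ whenever $y_0\in[0,1]$ and $y_1\in[b,b+1]$. Since $\int_Ep$ is small, both points can be chosen outside $E$. Then
$$P(y_0)-P(y_1)\ge1,\qquad|P(y_i)|\le C,\qquad|\Pi(y_i)-1|\le Cr/W^2.$$
For large $K$ this gives $F(y_0)-F(y_1)\ge1/2$, contradicting (10). ∎
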